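# The Exact Price of Prediction Error in Online Energy-Aware Scheduling of Precedence-Constrained Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Anand, Yu, Tan, and Wierman schedule precedence-constrained tasks on speed-scalable machines using predicted *pseudo-sizes*, and bound performance plus energy in terms of the largest prediction error. We determine how far this dependence can be improved when a task's size is revealed only once its predecessors finish. Let $\eta$ be the multiplicative distortion of the predictions. For quadratic power and unlimited machines, the optimal competitive ratio is exactly $\eta^{1/4}$, for both makespan and total weighted completion time. The lower bound holds for randomized, preemptive algorithms that know the whole graph, even when all but an arbitrarily small fraction of the predictions are almost exact. Thus, small average error gives no guarantee in this setting. For makespan on $m$ machines with the graph revealed online, the optimal ratio tends to $\sqrt{1+\sqrt\eta}$ as $m$ grows. If task sizes are predicted instead, with distortion $\mu$, the optimal ratio for a known graph and unlimited machines is exactly $(1+\mu)/(2\sqrt\mu)$. We prove the corresponding formulas for every power function $s^\alpha$ with $\alpha>1$.

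**Additional Key Words and Phrases:** Speed Scaling, Precedence Constraints, Algorithms with Predictions, Lower Bounds

## 1 Introduction

This article asks how much a scheduler must pay for errors in predicted speeds. Scientific workflows and machine learning pipelines are commonly described by **directed acyclic graphs (DAGs)** of tasks. When machines can trade energy for speed, the right speed for a task depends on the work that comes after it. That work is often unknown when the task starts, since the size of a task can depend on the output of its predecessors.

Su et al. [17] propose to learn one number per task, its *pseudo-size*, which is proportional to the power the task draws in an optimal schedule. Suppose that power is quadratic and every prediction lies between $1-\epsilon^-$ and $1+\epsilon^+$ times the truth. Their Theorem 4.2 shows that list scheduling at the predicted speeds on $m$ machines approximates makespan plus energy within

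$$\max\left\{\frac{2-1/m}{\sqrt{1-\epsilon^-}},\ \sqrt{1+\epsilon^+}\right\}.\tag{1}$$

They prove a similar bound for total weighted completion time, note that the bounds may not be tight, and ask about unknown task sizes.

If all sizes are known in advance, the error terms in (1) can be avoided by ignoring the predictions and solving a convex program [8]. However, list scheduling needs no advance knowledge of sizes, so (1) is also an online guarantee. In that role the predictions supply information that the scheduler cannot compute. This leads to our question: *for a given prediction error, what is the best guarantee that any online scheduler can offer?*

**Contributions.** We give three exact answers. They are stated below for quadratic power, with $\eta=(1+\epsilon^+)/(1-\epsilon^-)$ and with $\mu$ the analogous distortion of predicted sizes. In each case, a task's size is revealed when its predecessors finish.

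| Predicted quantity | Graph | Machines | Performance measure | Optimal ratio |
|---|---|---|---|---|
| Pseudo-sizes | known or hidden | unlimited | makespan or weighted completion time | $\eta^{1/4}$ |
| Pseudo-sizes | hidden | $m\to\infty$ | makespan | $\sqrt{1+\sqrt\eta}$ |
| Sizes | known | unlimited | makespan or weighted completion time | $(1+\mu)/(2\sqrt\mu)$ |

Our main results are the lower bounds, which allow randomization, preemption, and unlimited computation. The matching algorithms are deterministic and non-preemptive, and do not know the error. Unlike the algorithm of [17], they adjust the speed of a running task when another task finishes.

Three consequences follow. First, with exact predictions and large $m$, the factor 2 in (1) improves to $\sqrt2$, and no further if the graph is hidden. With one-sided errors, its growth improves from $\eta^{1/2}$ to $\eta^{1/4}$.

Second, the largest error in (1) cannot be replaced by an average error. The predictors in [17] are trained by least squares, yet an arbitrarily small mean squared relative error is compatible with an arbitrarily large ratio for every online algorithm.

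Third, the two kinds of prediction behave differently near zero error. With a known graph and unlimited machines, distortion $1+\epsilon$ costs about $\epsilon/4$ for pseudo-sizes, but only about $\epsilon^2/8$ for sizes.

**Related Literature.** Offline speed scaling with precedence constraints was studied by Pruhs, van Stee, and Uthaisombut [15], who showed that optimal makespan schedules draw constant total power. Bampis, Letsios, and Lucarelli [8] obtained a $(2-1/m)$-approximation for makespan under an energy budget. For series-parallel graphs on unlimited machines, the optimum has a closed form [3, 14, 16], which we use throughout. Adapting an offline plan to actual task sizes is known in real-time systems as slack reclamation [19].

Without predictions, Sun et al. [18] give a tight $\Theta(\log^{1-1/\alpha}m)$ ratio for makespan plus energy when jobs consist of phases and their current parallelism is visible. Our exponent $(\alpha-1)/\alpha^2$, which is $1/4$ for quadratic power, also appears as an exponent of $m$ in a lower bound of Chan, Edmonds, and Pruhs [10] for jobs of unknown parallelism. At fixed speeds, the factor 2 of list scheduling [12] is asymptotically optimal for graphs revealed online [11]. Our hidden-graph construction borrows from that setting the idea of concealing important tasks among unimportant ones.

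Predictions have been applied to speed scaling of independent jobs [2, 6, 7] and to online precedence constraints without energy [13]. We measure error by distortion, as in [5]. Ayalon and Cohen [4] determine the exact dependence of Smith's rule on distortion. We know of no earlier lower bound in terms of pseudo-size error.

## 2 Model

A DAG on $n$ tasks is to be scheduled on $m$ identical machines. We write $m=\infty$ when machines are unlimited. Task $j$ has size $p_j>0$ and becomes *available* when all its predecessors have completed. A schedule specifies speeds $s_j(t)\ge0$, positive for at most $m$ available, unfinished tasks at a time. Task $j$ completes at the time $C_j$ when it has received $p_j$ units of work.

**Performance and Energy Metrics.** The cost of a schedule $S$ is $f(S)=T+\lambda E$, where $E=\int\sum_js_j(t)^\alpha dt$ and $\alpha>1$. The performance measure $T$ is either the makespan or $\sum_j\omega_jC_j$ with $\omega_j\ge0$. In the latter case, every task must have positive weight or precede a task that does. Define

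$$q=\frac{\alpha}{\alpha-1},\qquad\text{so that}\qquad\frac1\alpha+\frac1q=1.$$

By rescaling time, we may assume that $\lambda=1/(\alpha-1)$. As in [17], $OPT$ is the least cost of a non-preemptive schedule with one speed per task. Stars denote quantities in an optimal schedule. Young's inequality gives

$$OPT\ge q\,(T^*)^{1/q}(E^*)^{1/\alpha}.\tag{2}$$

The symbol $\|\cdot\|$ denotes the $\ell_\alpha$ norm.

**Predictions.** The pseudo-size of task $j$ is $\beta_j^*=(s_j^*)^\alpha$. The definition in [17] includes a known scalar, which cancels from all relative errors. A prediction $\beta_j>0$ is equivalent to a predicted speed $\hat s_j=\beta_j^{1/\alpha}$. The predictions have *distortion at most* $\eta$ if, for some optimal schedule,

$$\max_j\frac{\beta_j}{\beta^*_j}\le\eta\cdot\min_j\frac{\beta_j}{\beta^*_j}.$$

We write $\kappa=\eta^{1/\alpha}$ for the corresponding distortion of speeds. The distortion $\mu$ of predicted sizes $\hat p_j$ is defined in the same way.

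**Online Algorithms.** The tasks, weights, and predictions are given at time zero. The size of a task is revealed when it becomes available. In the *known-graph* model, all edges are given at time zero. In the *hidden-graph* model, the edges into a task are revealed when it becomes available.

A deterministic algorithm is online if its schedules on two instances coincide up to the first time at which the revealed information differs. A randomized algorithm is a distribution over such algorithms. It is $R$-competitive on a class of instances if $\mathbb E f\le R\cdot OPT$ on each of them.

## 3 Algorithm Design

### 3.1 Key Idea: Predict Only Relative Speeds

Let $W(t)$ be the total weight of unfinished tasks. For makespan, let $W(t)=1$ until the last task completes. In both cases $T=\int W(t)\,dt$. A standard rule in speed scaling is to keep total power proportional to $W(t)$ [1, 9, 15, 18]. If total power equals $W(t)$, then $E=T$, and so

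$$f(S)=q\int W(t)\,dt.\tag{3}$$

Both of our algorithms follow this rule and use predictions only to divide power among tasks. Multiplying all predictions by a common factor therefore has no effect.

### 3.2 Two Normalized Schedulers

The first algorithm uses pseudo-sizes and never inspects sizes or edges.

> **ALGORITHM 1: Normalized List Scheduling**
>
> 1. Whenever a machine is idle and an unstarted task is available, start such a task. Let $A(t)$ be the set of running tasks.
> 2. If $|A(t)|=m$, run each task of $A(t)$ at speed $(W(t)/m)^{1/\alpha}$.
> 3. Otherwise, run each $j\in A(t)$ at speed $\sigma(t)\hat s_j$, where $\sigma(t)$ is chosen to make the total power $W(t)$.

The second algorithm uses predicted sizes and the graph. For task durations $\mathbf t=(t_j)$ and $m=\infty$, let $\mathcal T(\mathbf t)$ be the performance measure when every task starts as early as possible. For makespan with finite $m$, follow [8] and let $\mathcal T(\mathbf t)$ be the larger of the longest path length and $\sum_jt_j/m$. In each case, $\mathcal T$ is convex and positively homogeneous, and it bounds $T$ from below.

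> **ALGORITHM 2: Normalized Plan Following**
>
> 1. Find $\hat{\mathbf t}>0$ minimizing $\mathcal T(\mathbf t)+\lambda\sum_j\hat p_j^\alpha/t_j^{\alpha-1}$. The *plan* is a list schedule with durations $\hat{\mathbf t}$.
> 2. Advance a virtual clock through the plan at rate $\sigma(t)$. While the clock is in the planned interval of task $j$, run $j$ at speed $\sigma(t)p_j/\hat t_j$.
> 3. Choose $\sigma(t)$ to make the total power $W(t)$.

Each task completes exactly when the clock leaves its interval. Hence each task is available, and its size is known, when the clock enters its interval.

## 4 Performance Bounds

All results hold for every fixed $\alpha>1$.

**Predicted Pseudo-sizes.** We begin with the guarantees for Algorithm 1.

**Theorem 4.1 (Upper Bounds).** *Suppose that the predicted pseudo-sizes have distortion at most $\eta=\kappa^\alpha$. For $m=\infty$ and either performance measure, Algorithm 1 is $\kappa^{1/q}$-competitive. For makespan and any $m$, it is $(1+\kappa)^{1/q}$-competitive.*

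The first ratio equals $\eta^{(\alpha-1)/\alpha^2}$. Our main result is that knowledge of the graph, preemption, and randomization together cannot improve it.

**Theorem 4.2 (Known Graph).** *Let $m=\infty$, $\eta=\kappa^\alpha>1$, and $\delta>0$. For either performance measure, there is a finite family of instances, sharing one series-parallel graph and one vector of predictions, such that:*

1. *All ratios $\beta_j/\beta_j^*$, over all instances, lie in one interval $[y,\eta y]$ that contains 1.*
2. *In every instance, the tasks with $|\beta_j/\beta^*_j-1|>\delta$ form at most a $\delta$ fraction of all tasks, both by number and by total size.*
3. *No randomized online algorithm in the known-graph model is $(\kappa^{1/q}-\delta)$-competitive on the family.*

Rescaling the predictions moves the interval in item 1 to any prescribed $[1-\epsilon^-,1+\epsilon^+]$ with ratio $\eta$. So the lower bound on the ratio holds even if the algorithm knows $\epsilon^-$ and $\epsilon^+$. Item 2 rules out guarantees based on average error alone.

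**Corollary 4.3 (Average Error).** *Let $\psi:(0,\infty)\to[0,\infty)$ be continuous with $\psi(1)=0$, and let $R,\epsilon>0$. For $m=\infty$ and a known graph, no randomized online algorithm is $R$-competitive on all instances with $\frac1n\sum_j\psi(\beta_j/\beta_j^*)\le\epsilon$.*

*Proof.* Fix $\eta$ with $\kappa^{1/q}>R+1$. The ratios in Theorem 4.2 lie in $[1/\eta,\eta]$, where $\psi$ is bounded. By item 2, the average loss is at most $\epsilon$ once $\delta$ is small enough. □

The second bound of Theorem 4.1 is tight for large $m$ when the graph is hidden. This includes the case of exact predictions.

**Theorem 4.4 (Hidden Graph).** *Let $\eta=\kappa^\alpha\ge1$ and $\delta>0$. For makespan and all sufficiently large $m$, no randomized online algorithm in the hidden-graph model is $((1+\kappa)^{1/q}-\delta)$-competitive on instances of distortion at most $\eta$.*

**Predicted Sizes.** Define

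$$\rho_\alpha(\mu)=\max_{0\le v\le1}\frac{\big(1+(\mu^\alpha-1)v\big)^{1/\alpha}}{1+(\mu-1)v}.$$

For $\alpha=2$, the maximum is attained at $v=1/(1+\mu)$ and equals $(1+\mu)/(2\sqrt\mu)$. This is the square root of the classical Kantorovich constant.

**Theorem 4.5 (Predicted Sizes).** *Suppose that the graph is known and the predicted sizes have distortion at most $\mu$. For $m=\infty$ and either performance measure, Algorithm 2 is $\rho_\alpha(\mu)$-competitive. No randomized online algorithm has a smaller ratio, even on series-parallel graphs. For makespan and finite $m$, Algorithm 2 is $(2-1/m)^{1/q}\rho_\alpha(\mu)$-competitive.*

## 5 Proofs

### Proof of Theorem 4.1

Rescale the predictions so that $s_j^*\le\hat s_j\le\kappa s_j^*$. Let $I_1$ be the set of times at which $m$ tasks run, and let $I_2$ be the rest of the schedule. Since $E^*=\sum_jp_j(s_j^*)^{\alpha-1}$, we have $E^*=E_1+E_2$, where

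$$E_i=\int_{I_i}\sum_js_j(t)(s_j^*)^{\alpha-1}dt.$$

*(i) Bound the times with an idle machine.* Starting from a task $k$, repeatedly move to the predecessor that the algorithm finishes last, as in [12]. At every time before $C_k$, some task $j$ of this chain is available and unfinished. During $I_2$, it runs at speed at least $\sigma(t)s_j^*$. Therefore

$$C_k^*\ge\sum_{j\text{ in the chain}}\frac{p_j}{s_j^*}\ge\int_{I_2\cap[0,C_k]}\sigma\,dt.$$

Summing with weights, or choosing the last task in the case of makespan, gives $T^*\ge\int_{I_2}W\sigma\,dt$.

During $I_2$ we also have $s_j^*\ge s_j(t)/(\kappa\sigma(t))$. Hence $E_2\ge\kappa^{1-\alpha}\int_{I_2}W\sigma^{1-\alpha}dt$. By Hölder's inequality,

$$\int_{I_2}W\,dt=\int_{I_2}(W\sigma)^{1/q}(W\sigma^{1-\alpha})^{1/\alpha}dt\le\kappa^{1/q}(T^*)^{1/q}E_2^{1/\alpha}.\tag{4}$$

If $m=\infty$, then $I_1$ is empty, and the claim follows from (2), (3), and (4).

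*(ii) Bound the times with all machines busy.* Now consider makespan. The work done during $I_1$ is $m^{1/q}|I_1|$. Since $\sum_jp_j/s_j^*\le mT^*$, Hölder's inequality gives

$$m^{1/q}|I_1|=\int_{I_1}\sum_j\Big(\frac{s_j(t)}{s_j^*}\Big)^{1/q}\big(s_j(t)(s_j^*)^{\alpha-1}\big)^{1/\alpha}dt\le(mT^*)^{1/q}E_1^{1/\alpha}.$$

*(iii) Add the two bounds.* One more application of Hölder's inequality yields

$$|I_1|+|I_2|\le(T^*)^{1/q}\big(E_1^{1/\alpha}+\kappa^{1/q}E_2^{1/\alpha}\big)\le(1+\kappa)^{1/q}(T^*)^{1/q}(E^*)^{1/\alpha}.$$

Equations (2) and (3) complete the proof. □

### Tools for the Lower Bounds

We prove all lower bounds for makespan. To transfer them to total weighted completion time, append a final task of weight 1, with arbitrarily small size and an exact prediction, and give the other tasks weight 0. Each construction is a random instance with finitely many outcomes. By averaging, it suffices to bound $\mathbb Ef/\mathbb E\,OPT$ from below for deterministic algorithms.

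Define the *length* of a schedule on a set $U$ of tasks during a time interval $I$ by

$$L_U(I)=\int_I\big\|(s_j(t))_{j\in U}\big\|\,dt.$$

We omit $U$ or $I$ when it comprises all tasks or all times. Since $1+y^\alpha/(\alpha-1)\ge qy$ for $y\ge0$,

$$f(S)\ge qL,\tag{5}$$

with equality if total power is 1 throughout. For disjoint sets $U_1,\dots,U_k\subseteq U$, Minkowski's inequality gives

$$L_U(I)\ge\big\|(L_{U_1}(I),\dots,L_{U_k}(I))\big\|.\tag{6}$$

**Lemma 5.1.** *Let $S^\circ$ be a feasible non-preemptive schedule with one speed $s_j^\circ$ per task, makespan $T^\circ$, and total power 1 throughout. Suppose that $\sum_{j\in A}(s_j^\circ)^\alpha\le1$ for every antichain $A$ of at most $m$ tasks. Then every schedule has $L\ge T^\circ$, and $S^\circ$ is optimal, with cost $qT^\circ$.*

*Proof.* In any schedule, the running tasks form such an antichain. By Hölder's inequality,

$$T^\circ=\sum_jp_j(s_j^\circ)^{\alpha-1}=\int\sum_js_j(t)(s_j^\circ)^{\alpha-1}dt\le L.$$

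Now apply (5). □

Write $H_1;H_2$ for series composition, in which all of $H_1$ precedes all of $H_2$, and $H_1\parallel H_2$ for disjoint union. Define $\Phi$ on series-parallel instances by

$$\Phi(j)=p_j,\qquad\Phi(H_1;H_2)=\Phi(H_1)+\Phi(H_2),\qquad\Phi(H_1\parallel\dots\parallel H_k)=\|(\Phi(H_i))_i\|.$$

The following description of the optimum is known [3, 14, 16].

**Lemma 5.2.** *For a series-parallel instance with $m=\infty$, every schedule has $L\ge\Phi$, and $OPT=q\Phi$. An optimal schedule has total power 1 and runs task $j$ at speed $s_j^*=\prod\Phi(H')/\Phi(H)$. Here $H$ ranges over the parallel compositions containing $j$, and $H'$ is the component of $H$ containing $j$. Every maximal antichain $A$ has $\sum_{j\in A}(s_j^*)^\alpha=1$.*

*Proof.* Give the whole instance power 1. Run series components consecutively at the power of their parent. Split power among parallel components in proportion to $\Phi^\alpha$. By induction, a component $H$ given power $P$ takes time $\Phi(H)/P^{1/\alpha}$, and each of its maximal antichains has total power $P$. Apply Lemma 5.1. □

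Finally, we use a *restriction principle*. Fix all sizes outside a component $H$. An online algorithm for the whole instance then induces an online algorithm for $H$, because a task that is available in the whole graph is also available in $H$. Consequently, suppose that every online algorithm has $\mathbb EL\ge R$ on a random instance, and that $H$ is an independent copy of it with sizes multiplied by $z$. Then $\mathbb EL_H\ge zR$, conditionally on all random choices outside $H$.

### Proof of Theorem 4.2

Take $\delta$ sufficiently small in the following lemma. The theorem then follows from (5) and Lemma 5.2. Part (d) is needed only for Theorem 4.4.

**Lemma 5.3.** *Let $\kappa>1$ and $0<\delta<1$. There are an interval $J=[\zeta,\kappa\zeta]$ containing 1 and a random instance, with a fixed series-parallel graph and fixed predictions, such that for $m=\infty$:*

- *(a) every outcome has $|\Phi-1|\le\delta$ and $s_j^*/\hat s_j\in J$ for all $j$;*
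- *(b) every outcome satisfies item 2 of Theorem 4.2;*
- *(c) every deterministic online algorithm has $\mathbb EL\ge\kappa^{1/q}-\delta$;*
- *(d) all maximal antichains have the same cardinality.*

The idea is to place a small *side task* next to a large component whose duration is uncertain. Usually the component lasts long, and the side task should run slowly. Occasionally it ends early, and an unfinished side task then holds up everything after it. We choose the odds so that these two risks cancel, and accumulate the resulting loss by recursion. Many parallel copies at each level keep the prediction errors from accumulating as well.

*Proof.* *(i) Construct the instance.* Fix $K\in(1,\kappa)$. We will choose a small $x>0$, then a large depth $D$, and then a large integer $k$. Put

$$b=(K^{1/\alpha}x)^{\alpha-1},\qquad a=(1-b^q)^{1/q},\qquad Z=1+x^\alpha(1-b+bK^\alpha),$$

$$u=\frac{1-2x^2}{K},\qquad h=\frac{1-x^2}{K}.$$

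For small $x$, we have $0<b<1$, $Kx<1$, and $0<u<h<Kh<1$.

Let $G_0$ be one task with size 1 and predicted speed 1. Given $G_d$, a *branch* is the graph

$$B=\big((H_1;H_2)\parallel c\big)\ ;\ \big(H_3\parallel c'\big).$$

Here $H_1,H_2,H_3$ are independent copies of $G_d$, and $c,c'$ are the side tasks. Independently of these copies, the branch is *tight* with probability $b$ and *loose* otherwise. Set

$$(t,v)=\begin{cases}(h,\ Kx)&\text{if the branch is tight},\\(Kh,\ x)&\text{if it is loose}.\end{cases}$$

Multiply the sizes in $H_1,H_2,H_3$ by $u$, $t-u$, and $1-t$, respectively, leaving their predictions unchanged. Give the side tasks sizes $p_c=vt$ and $p_{c'}=v(1-t)$, and predicted speed $x$. Observe that $p_c=(1-x^2)x$ for both types of branch.

Let $G_{d+1}$ be the parallel composition of $k$ independent branches, with all sizes and predicted speeds multiplied by $(kZ)^{-1/\alpha}$. The graph and predictions are deterministic. Every maximal antichain of $G_d$ has $w_d$ tasks, where $w_0=1$ and $w_{d+1}=k(w_d+1)$. This proves (d).

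*(ii) Bound the online length.* Define $R_0=1$ and

$$R_{d+1}=\frac{\theta R_d+b(1-x^2)x}{Z^{1/\alpha}},\qquad\theta=1-u(1-a)-b(h-u).\tag{7}$$

We show by induction that every online algorithm has $\mathbb EL\ge R_d$ on $G_d$. The case $d=0$ is immediate.

First consider an online algorithm on a single branch. Let $\tau$ be the completion time of $H_1$, let $y$ be the work done on $c$ by time $\tau$, and write $\ell_i=L_{H_i}$. Since $a^q+b^q=1$, inequality (6) and Hölder's inequality give

$$L([0,\tau])\ge\|(\ell_1,y)\|\ge a\ell_1+by.$$

If the branch is loose, the length after $\tau$ is at least $\ell_2+\ell_3$. If it is tight, that length is at least $(p_c-y)+\ell_3$, because $c$ precedes $H_3$.

Before $\tau$, only sizes in $H_1$ and the size of $c$ are revealed. None of these depends on the type, so $y$ is independent of the type. Hence $y$ cancels in expectation:

$$\mathbb E[by]+\mathbb E\big[\mathbf 1_{\text{tight}}\,(p_c-y)\big]=bp_c.$$

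Applying the restriction principle to each $H_i$, conditionally on the type, we obtain

$$\mathbb EL\ge\big(au+(1-b)(1-u)+b(1-h)\big)R_d+bp_c=\theta R_d+b(1-x^2)x.$$

Now consider $G_{d+1}$, with branches $B_1,\dots,B_k$. By (6), $L\ge k^{-1/q}\sum_iL_{B_i}$. Each branch is scaled by $(kZ)^{-1/\alpha}$, so the restriction principle gives $\mathbb EL\ge R_{d+1}$. This completes the induction.

Since $0<\theta<1<Z$, the sequence (7) converges to

$$R_\infty=\frac{b(1-x^2)x}{(Z^{1/\alpha}-1)+u(1-a)+b(h-u)}.$$

We have $bx=K^{1/q}x^\alpha$ and $b^q=Kx^\alpha$. Thus, as $x\to0$,

$$Z^{1/\alpha}-1\sim\frac{x^\alpha}{\alpha},\qquad u(1-a)\sim\frac{x^\alpha}{q},\qquad b(h-u)=O(x^{\alpha+1}).$$

It follows that $R_\infty\to K^{1/q}$. We can therefore fix $K$, $x$, and $D$, in this order, so that

$$R_D\ge\kappa^{1/q}-\delta/2\qquad\text{and}\qquad Kb\le\delta/2.\tag{8}$$

These choices do not depend on $k$. In the rest of the proof, asymptotic notation refers to $k\to\infty$.

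*(iii) Verify the predictions.* Call an outcome of $G_D$ *balanced* if, in each $k$-fold parallel composition, the fraction of tight branches is within $k^{-1/3}$ of $b$. There are at most $(3k)^D$ such compositions. By Hoeffding's inequality,

$$\Pr[\text{not balanced}]\le2(3k)^D\exp(-2k^{1/3}).\tag{9}$$

Fix a balanced outcome. We claim that each copy of $G_d$ within it has $\Phi=1+O(k^{-1/3})$ before the enclosing scale factors are applied. Suppose this holds for $d$. Up to factors $1+O(k^{-1/3})$, the two halves of a branch then have $\Phi$ equal to $t(1+v^\alpha)^{1/\alpha}$ and $(1-t)(1+v^\alpha)^{1/\alpha}$. So the branch has $\Phi^\alpha=1+v^\alpha$ to the same accuracy. By balance, the average of $1+v^\alpha$ over the $k$ branches is $Z+O(k^{-1/3})$. The claim follows for $d+1$.

We can now evaluate the factors in Lemma 5.2, each up to a factor $1+O(k^{-1/3})$:

- entering a branch contributes $\big((1+v^\alpha)/(kZ)\big)^{1/\alpha}$;
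- entering $H_1;H_2$ or $H_3$ contributes $(1+v^\alpha)^{-1/\alpha}$;
- entering a side task contributes $v(1+v^\alpha)^{-1/\alpha}$.

Passing through a branch into one of its three copies therefore contributes $(kZ)^{-1/\alpha}$, whichever type the branch has. Each speed is a product of at most $2D$ factors. Hence

$$\frac{s_j^*}{\hat s_j}=\begin{cases}K+O(k^{-1/3})&\text{if $j$ is one of the two side tasks of a tight branch},\\1+O(k^{-1/3})&\text{otherwise}.\end{cases}$$

For large $k$, this gives (a) with $\zeta=\sqrt{K/\kappa}$.

Next, consider the $2k$ side tasks introduced by one $k$-fold composition. At most a fraction $b+k^{-1/3}$ of them belong to tight branches. The two side tasks of a branch have total size proportional to $v\in\{x,Kx\}$, so the fraction by size is at most $K(b+k^{-1/3})$. Summing over compositions and using (8) gives (b) for large $k$.

*(iv) Condition on balance.* The instance in the lemma is $G_D$ conditioned on being balanced. It remains to prove (c).

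Let $\mathcal A$ be an online algorithm for the balanced outcomes. Define an online algorithm $\mathcal A'$ for all outcomes as follows. It follows $\mathcal A$ until the revealed sizes rule out every balanced outcome or its length reaches $kn$. After that, it runs the remaining tasks one at a time.

All sizes are at most 1, so $\mathcal A'$ always has length at most $(k+1)n$. On a balanced outcome, its length is at most $1+1/k$ times that of $\mathcal A$. Applying step (ii) to $\mathcal A'$ gives

$$R_D\le(1+1/k)\,\mathbb E[L(\mathcal A)\mid\text{balanced}]+(k+1)n\Pr[\text{not balanced}].$$

Since $n=O(k^D)$, the last term tends to zero by (9). Together with (8), this proves (c) for large $k$. □

### Proof of Theorem 4.4

*(i) Construct the instance.* Fix a small $\delta>0$. If $\kappa>1$, let $H$ be the random instance of Lemma 5.3. If $\kappa=1$, let $H$ be one task with size and predicted speed 1, which satisfies (a), (c), and (d) with $J=\{1\}$. Let $w$ be the cardinality of the maximal antichains of $H$.

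Form $H'=P;H;Q$, where each of $P$ and $Q$ consists of $w$ equal parallel tasks, with

$$\Phi(P)=\delta,\qquad\Phi(Q)=1+2\delta-\Phi(H)>0.$$

Then $\Phi(H')=1+3\delta$, and all maximal antichains of $H'$ have $w$ tasks. Put

$$\pi=\frac{\kappa}{1+\kappa},\qquad T^\circ=\frac{1+3\delta}{\pi^{1/\alpha}},\qquad s_0=\Big(\frac{1-\pi}{m-w}\Big)^{1/\alpha}.$$

Choose integers $M\ge(1+3\delta)/\delta$ and $r$ with $(1-\delta)^r\le\delta$, and assume $m\ge w+r$. Add $N=(m-w)M$ *bulk tasks*, each of size $s_0T^\circ/M$ and without predecessors. Independently of $H$, choose a uniformly random set of $r$ bulk tasks, called *keys*, and make each key precede all of $H$.

*(ii) Identify the optimum.* On $w$ machines, run the schedule of Lemma 5.2 for $H'$, with speeds multiplied by $\pi^{1/\alpha}$. On each other machine, run $M$ bulk tasks consecutively at speed $s_0$, with all keys starting at time zero. By the choice of $M$, the keys finish no later than $P$. The schedule is therefore feasible. It has makespan $T^\circ$ and total power 1.

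For large $m$, every task of $H'$ has speed at least $s_0$ in every outcome. Consider an antichain of at most $m$ tasks, $i$ of which lie in $H'$. These $i$ tasks extend to a maximal antichain of $H'$, which has $w$ tasks and power $\pi$. So the original antichain has power at most

$$\pi-(w-i)s_0^\alpha+(m-i)s_0^\alpha=1.$$

By Lemma 5.1, the schedule is optimal and $OPT=qT^\circ$.

The optimal speeds outside $H$ do not depend on the outcome, so we predict them exactly. Inside $H$, we multiply the predicted speeds by $\pi^{1/\alpha}$. All ratios $s_j^*/\hat s_j$ then lie in $J$, and the distortion is at most $\eta$.

*(iii) Bound the online length.* Fix a deterministic algorithm, and let $\tau$ be the time at which it finishes the last key. No task of $H$ is available before $\tau$. Hence the runs on any two outcomes agree up to the smaller of their values of $\tau$.

Take a run with the largest $\tau$, and order the bulk tasks by their completion times in that run. The probability that all keys lie in the first $\lfloor(1-\delta)N\rfloor$ positions of this fixed order is at most $(1-\delta)^r\le\delta$. Thus, with probability at least $1-\delta$, at least $(1-\delta)N$ bulk tasks are complete at time $\tau$.

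At most $m$ tasks run at once, so length is at least $m^{-1/q}$ times the work done. The bulk tasks have total size $(m-w)^{1/q}(1-\pi)^{1/\alpha}T^\circ$. Therefore

$$\mathbb EL([0,\tau])\ge(1-\delta)^2(1-w/m)^{1/q}(1-\pi)^{1/\alpha}\,T^\circ.$$

All work on $H$ occurs after $\tau$, and the sizes in $Q$ are revealed only after $H$ finishes. For each fixed set of keys, the algorithm thus induces an online algorithm for $H$. So $\mathbb EL_H\ge\kappa^{1/q}-\delta$. By (5),

$$\frac{\mathbb Ef}{OPT}\ge(1-\delta)^2(1-w/m)^{1/q}(1-\pi)^{1/\alpha}+\frac{\kappa^{1/q}-\delta}{1+3\delta}\,\pi^{1/\alpha}.$$

Let $m\to\infty$ and then $\delta\to0$. The right side tends to $(1-\pi)^{1/\alpha}+\kappa^{1/q}\pi^{1/\alpha}=(1+\kappa)^{1/q}$. □

### Proof of Theorem 4.5

*(i) Analyze Algorithm 2.* Write $\hat s_j=\hat p_j/\hat t_j$, $r_j=p_j/\hat p_j$, and $\hat E=\sum_j\hat s_j^\alpha\hat t_j$. Let $\langle\cdot\rangle$ denote the average over tasks with weights $\hat s_j^\alpha\hat t_j/\hat E$.

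The energy term in step 1 has gradient $(-\hat s_j^\alpha)_j$ at $\hat{\mathbf t}$. By optimality and convexity,

$$\mathcal T(\mathbf t)\ge\mathcal T(\hat{\mathbf t})+\sum_j\hat s_j^\alpha(t_j-\hat t_j)\qquad\text{for all }\mathbf t>0.$$

Substituting positive multiples of $\hat{\mathbf t}$ shows that $\mathcal T(\hat{\mathbf t})=\hat E$. Hence $\mathcal T(\mathbf t)\ge\sum_j\hat s_j^\alpha t_j$. Applying this to the optimal durations $t_j^*$ and using Young's inequality gives

$$OPT\ge\sum_j\Big(\hat s_j^\alpha t_j^*+\frac{p_j^\alpha}{(\alpha-1)(t_j^*)^{\alpha-1}}\Big)\ge q\sum_j\hat s_j^{\alpha-1}p_j=q\hat E\langle r\rangle.$$

The plan has performance measure at most $\Gamma\hat E$. Here $\Gamma=1$ for $m=\infty$, and $\Gamma=2-1/m$ for makespan with finite $m$, by Graham's bound [12]. At virtual time $z$, let $\Pi(z)$ be the sum of $(r_j\hat s_j)^\alpha$ over the running tasks. The clock rate is $(W/\Pi)^{1/\alpha}$, so (3) and Hölder's inequality give

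$$f(S)=q\int W^{1/q}\Pi^{1/\alpha}dz\le q(\Gamma\hat E)^{1/q}\big(\hat E\langle r^\alpha\rangle\big)^{1/\alpha}.$$

The ratio is thus at most $\Gamma^{1/q}\langle r^\alpha\rangle^{1/\alpha}/\langle r\rangle$. Rescale the $r_j$ to lie in $[1,\mu]$, and write $\langle r\rangle=1+(\mu-1)v$ with $v\in[0,1]$. Convexity gives $\langle r^\alpha\rangle\le1+(\mu^\alpha-1)v$, which proves both upper bounds.

*(ii) Construct the hard instance.* Let $c=1/\mu<1$, and let $\varphi>0$ be small. Constants in $O(\cdot)$ now depend only on $\alpha$ and $\mu$.

Let $F_0$ be one task whose size and predicted size are 1. Form

$$F_{d+1}=H_0\parallel(H_1;H_2)$$

from three independent copies of $F_d$. Multiply the sizes and predicted sizes in $H_0,H_1,H_2$ by

$$(1-\varphi)^{1/\alpha},\qquad\varphi^{1/\alpha}(1-\varphi),\qquad\varphi^{1/\alpha}\varphi,$$

respectively. Then, independently with probability $\varphi^2$, *deflate* $H_2$ by setting each of its sizes to $c$ times its prediction.

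Every size is either $\hat p_j$ or $c\hat p_j$, so the distortion is at most $\mu$. The predicted instance has $\Phi=1$, and hence $c\le\Phi(F_d)\le1$.

*(iii) Bound the optimum.* Let $U_d=(\mathbb E\,\Phi(F_d)^\alpha)^{1/\alpha}\in[c,1]$. Conditioning on whether $H_2$ is deflated and applying Minkowski's inequality gives

$$\begin{aligned}U_{d+1}^\alpha&\le(1-\varphi^3)U_d^\alpha+\varphi^3\big((1-\varphi)U_d+\varphi c\big)^\alpha\\&=U_d^\alpha-\alpha\varphi^4U_d^{\alpha-1}(U_d-c)+O(\varphi^5).\end{aligned}$$

By concavity of the $\alpha$th root,

$$U_{d+1}-c\le(1-\varphi^4)(U_d-c)+O(\varphi^5).\tag{10}$$

*(iv) Bound the online length.* Let $R_d$ now denote the infimum of $\mathbb EL$ over online algorithms for $F_d$. Lemma 5.2 gives $R_d\ge c$. Following the optimal schedule for the predicted sizes, and stopping tasks when they finish, gives $R_d\le1$. Abbreviate $R=R_d$ and put

$$\nu=\big((1-\varphi)R^\alpha+\varphi c^\alpha\big)^{1/\alpha}=R-\varphi\,\frac{R^\alpha-c^\alpha}{\alpha R^{\alpha-1}}+O(\varphi^2).\tag{11}$$

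Call a nonnegative pair $(a,b)$ *admissible* if $(1-\varphi)a^q+\varphi b^q=1$. For such a pair and any interval $I$, inequality (6) and Hölder's inequality give

$$L(I)\ge(1-\varphi)\,a\,\frac{L_{H_0}(I)}{(1-\varphi)^{1/\alpha}}+\varphi\,b\,\frac{L_{H_1\cup H_2}(I)}{\varphi^{1/\alpha}}.\tag{12}$$

The pairs $(1,1)$ and $(a_1,b_1)=((R/\nu)^{\alpha-1},(c/\nu)^{\alpha-1})$ are admissible, and

$$(1-\varphi)a_1R+\varphi b_1c=\nu.$$

Set $a_0=(1-\varphi^2)+\varphi^2a_1$. Since $a_1=1+O(\varphi)$, we have $a_0=1+O(\varphi^3)$. For small $\varphi$ there is a $b_0$ making $(a_0,b_0)$ admissible, and Taylor expansion gives

$$b_0=1-\frac{(1-\varphi)(a_0-1)}{\varphi}+O(\varphi^4),\qquad\text{so}\qquad(1-\varphi)a_0+\varphi b_0=1+O(\varphi^5).$$

Fix an online algorithm for $F_{d+1}$, and let $\tau$ be the completion time of $H_1$. Before $\tau$, apply (12) with $(a_0,b_0)$. After $\tau$, apply it with $(a_1,b_1)$ if $H_2$ is deflated and with $(1,1)$ otherwise. Let $\tilde a\in\{a_1,1\}$ be the first coefficient used after $\tau$.

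The quantity $L_{H_0}([0,\tau])$ is independent of deflation, and $\mathbb E\tilde a=a_0$. Therefore

$$\mathbb E\big[a_0L_{H_0}([0,\tau])+\tilde aL_{H_0}([\tau,\infty))\big]=\mathbb E[\tilde aL_{H_0}]\ge a_0(1-\varphi)^{1/\alpha}R.$$

The last step is the restriction principle, applied conditionally on whether $H_2$ is deflated. We apply the same principle to $H_1$ and to an undeflated $H_2$, and Lemma 5.2 to a deflated $H_2$. This yields

$$\begin{aligned}\mathbb EL&\ge(1-\varphi)a_0R+\varphi(1-\varphi)b_0R+\varphi^2\big((1-\varphi^2)R+\varphi^2b_1c\big)\\&=(1-\varphi)R\big((1-\varphi)a_0+\varphi b_0\big)+\varphi\big((1-\varphi^2)R+\varphi^2\nu\big)\\&\ge R-\varphi^3(R-\nu)-O(\varphi^5).\end{aligned}$$

Take the infimum over algorithms and substitute (11). Since $R_{d+1}^\alpha\ge R^\alpha+\alpha R^{\alpha-1}(R_{d+1}-R)$, we obtain

$$R_{d+1}^\alpha-c^\alpha\ge(1-\varphi^4)(R_d^\alpha-c^\alpha)-O(\varphi^5).\tag{13}$$

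*(v) Compare the two recurrences.* Let $v=(1-\varphi^4)^D$. Iterate (10) and (13) from $U_0=R_0=1$. The errors form a geometric series with sum $O(\varphi)$, uniformly in $D$. Hence

$$U_D\le c+(1-c)v+O(\varphi),\qquad R_D^\alpha\ge c^\alpha+(1-c^\alpha)v-O(\varphi).$$

Choose $D$ so that $v$ is within $\varphi^4$ of a maximizer in the definition of $\rho_\alpha(\mu)$. Every online algorithm has $\mathbb Ef\ge qR_D$, while $\mathbb E\,OPT\le qU_D$. Since $c=1/\mu$, we have $R_D/U_D\ge\rho_\alpha(\mu)-O(\varphi)$. Letting $\varphi\to0$ completes the proof. □

## 6 Concluding Remarks

We have determined the optimal dependence on prediction error in three online settings. The lower bounds show that a guarantee for learned pseudo-sizes that holds for all graphs and machine counts must control the worst predictions, however rare they are.

Several questions remain. Our hard instances become very large as the ratio approaches its limit, and we do not know the best ratio for prescribed $n$ or $m$. With a known graph, the optimal makespan ratio over all $m$ lies between $\kappa^{1/q}$ and $(1+\kappa)^{1/q}$. Does knowing the graph help when machines are scarce? For total weighted completion time on finitely many machines, we give no matching online algorithm. Finally, does a scheduler with both predicted sizes and predicted pseudo-sizes do substantially better than one with either alone?

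## References

[1] Susanne Albers and Hiroshi Fujiwara. 2007. Energy-efficient algorithms for flow time minimization. *ACM Transactions on Algorithms* 3, 4, Article 49.

[2] Antonios Antoniadis, Peyman Jabbarzade Ganje, and Golnoosh Shahkarami. 2021. A novel prediction setup for online speed-scaling. arXiv:2112.03082.

[3] Guillaume Aupy, Anne Benoit, Fanny Dufossé, and Yves Robert. 2013. Reclaiming the energy of a schedule: Models and algorithms. *Concurrency and Computation: Practice and Experience* 25, 11, 1505–1523.

[4] Ohad Ayalon and Ilan Reuven Cohen. 2026. The exact robustness of Smith's rule with predicted processing times. arXiv:2610.32197.

[5] Yossi Azar, Stefano Leonardi, and Noam Touitou. 2021. Flow time scheduling with uncertain processing time. In *ACM Symposium on Theory of Computing*.

[6] Eric Balkanski, Noemie Perivier, Clifford Stein, and Hao-Ting Wei. 2024. Energy-efficient scheduling with predictions. arXiv:2402.17143.

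[7] Étienne Bamas, Andreas Maggiori, Lars Rohwedder, and Ola Svensson. 2020. Learning augmented energy minimization via speed scaling. arXiv:2010.11629.

[8] Evripidis Bampis, Dimitrios Letsios, and Giorgio Lucarelli. 2014. A note on multiprocessor speed scaling with precedence constraints. In *ACM Symposium on Parallelism in Algorithms and Architectures*. 138–142.

[9] Nikhil Bansal, Kirk Pruhs, and Cliff Stein. 2010. Speed scaling for weighted flow time. *SIAM Journal on Computing* 39, 4, 1294–1308.

[10] Ho-Leung Chan, Jeff Edmonds, and Kirk Pruhs. 2009. Speed scaling of processes with arbitrary speedup curves on a multiprocessor. In *ACM Symposium on Parallelism in Algorithms and Architectures*.

[11] Leah Epstein. 2000. A note on on-line scheduling with precedence constraints on identical machines. *Information Processing Letters* 76, 149–153.

[12] Ronald L. Graham. 1966. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45, 9, 1563–1581.

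[13] Alexandra Lassota, Alexander Lindermayr, Nicole Megow, and Jens Schlöter. 2023. Minimalistic predictions to schedule jobs with online precedence constraints. In *International Conference on Machine Learning*. 18563–18583.

[14] G. N. Srinivasa Prasanna and Bruce R. Musicus. 1996. Generalized multiprocessor scheduling and applications to matrix computations. *IEEE Transactions on Parallel and Distributed Systems* 7, 6, 650–664.

[15] Kirk Pruhs, Rob van Stee, and Patchrawat Uthaisombut. 2008. Speed scaling of tasks with precedence constraints. *Theory of Computing Systems* 43, 1, 67–80.

[16] Bertrand Simon, Joachim Falk, Nicole Megow, and Jürgen Teich. 2019. Energy minimization in DAG scheduling on MPSoCs at run-time: Theory and practice. arXiv:1912.09170.

[17] Yu Su, Vivek Anand, Jannie Yu, Jian Tan, and Adam Wierman. 2024. Learning-augmented energy-aware list scheduling for precedence-constrained tasks. *ACM Transactions on Modeling and Performance Evaluation of Computing Systems* 9, 4, Article 13.

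[18] Hongyang Sun, Yuxiong He, Wen-Jing Hsu, and Rui Fan. 2010. Energy-efficient multiprocessor scheduling for flow time and makespan. arXiv:1010.4110.

[19] Dakai Zhu, Rami Melhem, and Bruce Childers. 2001. Scheduling with dynamic voltage/speed adjustment using slack reclamation in multi-processor real-time systems. In *IEEE Real-Time Systems Symposium*.
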